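\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Edelstein's Isometry Without the Factorials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edelstein's isometry turns the $k$th plane of $\ell^2$ by the angle $2\pi/k!$. Its orbits are unbounded, yet they come back arbitrarily close to where they started. How close do they come back for other angles? We answer this in terms of a number $\rho$ that depends only on the size of the angles. After an arbitrarily small random relative perturbation of the angles, the limiting distance of closest approach to every point of an infinite-dimensional torus is almost surely exactly $\rho$. The transition from dense orbits to escaping orbits occurs at angles of size $1/\sqrt{k!}$, where $\rho=\sqrt{2\pi}$. For arbitrary angles, orbits come back to within $\kappa\rho$ of their starting points, and the best constant $\kappa$ is twice the exponential rate of the densest lattice sphere packings in high dimensions.
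\end{abstract}

\section{Introduction.}

Throughout,
\begin{equation*}
\text{$\ell^2$ is the space of square-summable complex sequences,}
\end{equation*}
viewed as a real Hilbert space. Given a square-summable sequence of positive angles $(\theta_k)_{k\geq1}$, turn the $k$th coordinate by $\theta_k$ about the point $1$:
\begin{equation}\label{e:R}
(Rx)_k:=1+e^{\ii\theta_k}(x_k-1).
\end{equation}
This affine isometry has no fixed point, so its orbits are unbounded by a theorem of Browder and Petryshyn \cite{BP}. In a Euclidean space they would have to tend to infinity \cite{RS}. But Edelstein \cite{Edel} discovered in 1964 that $R^{n!}0\to0$ when $\theta_k=2\pi/k!$. The reason is divisibility: at time $n!$, each of the first $n$ planes has made a whole number of turns. Change every angle by up to one part in a million, and this reason disappears. Does the orbit still come back? \emph{How close does it come back for other angles?}

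Later versions of the example have mostly kept the arithmetic. Das, Simmons, and Urba\'nski \cite[Section~11.1]{DSU} studied a family of such isometries, with examples including $\theta_k=2\pi/2^k$. Bauschke, Gretchko, Moursi, and Saurette \cite{BGMS}, whose paper prompted ours, varied the radii of the rotations for factorial angles, estimated returning and escaping suborbits, and linked the example to splitting algorithms. Examples of other kinds were built by Cornulier, Tessera, and Valette \cite[Section~5]{CTV} and by Navas \cite{Navas}.

There is related work in other subjects, too. Applying Dirichlet's box principle to rapidly decreasing frequencies is classical in the theory of thin Cantor sets; see Salem \cite{Salem}. Dense orbits in infinite-dimensional tori can be obtained by choosing the angles inductively, with no control on their size \cite{Rol,GW}. A general theory of Diophantine approximation in Banach spaces is developed in \cite{FSU}. To our knowledge, however, neither the typical nor the worst-case return distance for \eqref{e:R} has been determined.

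We determine both. Set
\begin{equation}\label{e:rho}
\tau_K:=\Big(\sum_{k>K}\theta_k^2\Big)^{1/2}
\quad\text{and}\quad
\rho:=\varliminf_{K\to\infty}\sqrt{\frac{2\pi K}{e}}\;\tau_K^{1/K}\in[0,\infty].
\end{equation}
The orbit of $x$ lies on the torus
\begin{equation*}
\TT_x:=\{z\in\ell^2: |z_k-1|=|x_k-1|\text{ for all }k\}.
\end{equation*}
Take any decreasing sequence of angles and multiply its terms by independent random factors, uniform in $[1,1+\delta]$. This does not change $\rho$. We show that, almost surely,
\begin{equation}\label{e:main}
\varliminf_{n\to\infty}\|R^nx-y\|^2=\dist(y,\TT_x)^2+\rho^2
\quad\text{for all $x$ and $y$ in $\ell^2$.}
\end{equation}
For angles of size $(k!)^{-\alpha}$, this leaves three possibilities. If $\alpha>1/2$, as in Edelstein's example, every orbit is dense in its torus. If $\alpha<1/2$, every orbit tends to infinity. And if $\alpha=1/2$, no suborbit converges, but every point of the torus is approached to the limiting distance $\sqrt{2\pi}$.

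Can cleverly chosen angles keep the orbit farther away than random ones do? Let $\Delta_d$ be the largest density of a lattice packing of equal balls in $\RR^d$, and set
\begin{equation*}
\kappa:=2\varlimsup_{d\to\infty}\Delta_d^{1/d}.
\end{equation*}
The bounds of Minkowski--Hlawka (see \cite{Rog}) and Kabatiansky--Levenshtein \cite{KL} give $1\leq\kappa<1.33$; see \cite{Aub,Zub} for recent progress. We show that, for \emph{all} angles,
\begin{equation}\label{e:worst}
\varliminf_{n\to\infty}\|R^nx-x\|\leq\kappa\rho,
\end{equation}
and that \emph{no smaller constant will do}. So the answer is yes precisely when lattices can beat the Minkowski--Hlawka bound by an exponential factor. The box principle alone gives \eqref{e:worst} with the constant $\sqrt{2\pi e}$, and we claim no novelty for that. The new results are the equality \eqref{e:main} and the identification of the best constant.

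Section~\ref{s:all} proves \eqref{e:worst}. Formula \eqref{e:main} is established in Sections~\ref{s:targets}--\ref{s:upper} by elementary probability. Sections~\ref{s:lattices} and~\ref{s:sharp} show that $\kappa$ is optimal; here we need the solution of Bourgain's slicing problem. Section~\ref{s:PR} returns to splitting algorithms, and Section~\ref{s:epi} records what is left open.

\section{A suborbit that comes back for all angles.}\label{s:all}

Since $|1-e^{\ii t}|\leq|t|$, the operator $R$ maps $\ell^2$ into itself. A fixed point would have $x_k=1$ for all large $k$, so there is none. By induction,
\begin{equation}\label{e:iter}
(R^nx)_k=(1-e^{\ii n\theta_k})+e^{\ii n\theta_k}x_k .
\end{equation}
We write $|\cdot|$ for Euclidean norms and $\omega_d$ for the volume of the unit ball in $\RR^d$, with $\omega_0=\Delta_0=1$. Recall that
\begin{equation}\label{e:omega}
\omega_d^{1/d}\sim\sqrt{2\pi e/d}
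\quad\text{and}\quad
\frac{\omega_d}{\omega_{d-1}}=\int_{-\pi/2}^{\pi/2}\cos^dt\,dt\leq\sqrt{2\pi/d}.
\end{equation}
In particular,
\begin{equation}\label{e:rho2}
\rho=\varliminf_{K\to\infty}2\pi(\tau_K/\omega_K)^{1/K}.
\end{equation}
The \emph{minimum} of a lattice $\Gamma$ is the length of its shortest nonzero vector, and $\det\Gamma$ is its covolume in its linear span. By the definition of $\Delta_d$, a lattice of rank $d$ and minimum at least $r$ satisfies
\begin{equation}\label{e:pack}
\omega_d(r/2)^d\leq\Delta_d\det\Gamma .
\end{equation}

Now fix $x\in\ell^2$ and suppose that $0<r<\varliminf_n\|R^nx-x\|$. Set $\xi_k:=1+|x_k|$ and $\xi:=\max_k\xi_k$. For $K\geq1$, let $\Gamma\subset\RR^{K+1}$ be the lattice of all vectors
\begin{equation*}
\big(\xi_1(n\theta_1-2\pi z_1),\ldots,\xi_K(n\theta_K-2\pi z_K),\,n\xi\tau_K\big),
\qquad n\in\ZZ,\ z\in\ZZ^K.
\end{equation*}
Because $\xi_k\to1$, we have $\det\Gamma=e^{o(K)}(2\pi)^K\tau_K$. Call a vector of $\Gamma$ \emph{short} if its length is less than $r$.

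By \eqref{e:iter}, the displayed vector has length at least $\|R^{|n|}x-x\|$. Hence short vectors have $|n|\leq n_0$, with $n_0$ independent of $K$. For two short vectors with the same $n$, the integer vectors $z,z'$ satisfy $\sum_k|z_k-z_k'|\leq|z-z'|^2\leq r^2$. So the number $S$ of short vectors is at most $(2n_0+1)(2K+1)^{r^2}$.

We remove them by passing to a sublattice. Choose a prime $p$ with $S<p\leq2S$. No nonzero short vector $v$ lies in $p\Gamma$, for otherwise $v/p,2v/p,\ldots,v$ would be $p$ short vectors. A uniformly random homomorphism $\Gamma\to\ZZ/p\ZZ$ therefore vanishes at $v$ with probability $1/p$, and some homomorphism vanishes at no nonzero short vector. Its kernel has index at most $p=e^{o(K)}$ and minimum at least $r$. By \eqref{e:pack},
\begin{equation*}
\omega_{K+1}(r/2)^{K+1}\leq e^{o(K)}\Delta_{K+1}(2\pi)^K\tau_K .
\end{equation*}
Taking $K$th roots and using \eqref{e:rho2}, we find $r\leq\kappa\rho$. This proves our first result.

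\begin{theorem}\label{t:all}
For every square-summable sequence of positive angles and every $x\in\ell^2$,
\begin{equation*}
\varliminf_{n\to\infty}\|R^nx-x\|\leq\kappa\rho .
\end{equation*}
\end{theorem}

\section{Random angles: from one target to all targets.}\label{s:targets}

In this section and the next two,
\begin{equation*}
\text{$(a_k)_{k\geq1}$ is positive, nonincreasing, and square-summable,}
\end{equation*}
$0<\delta\leq1$, and the angles $\theta_k$ are independent and uniform in $[a_k,(1+\delta)a_k]$. In these three sections we compute $\tau_K$ from $(a_k)$ rather than from $(\theta_k)$. This changes $\tau_K$ by a factor of at most $2$ and leaves $\rho$ unchanged.

For $m\geq0$, set
\begin{equation*}
\psi_m(n):=\Big(\sum_{k>m}|1-e^{\ii n\theta_k}|^2\Big)^{1/2}
\quad\text{and}\quad
\beta_m:=\varliminf_{n\to\infty}\psi_m(n).
\end{equation*}
Thus $\psi_0(n)=\|R^n0\|$. Fix the angles $\theta_k$ with $k>m$, and choose $n_1<n_2<\cdots$ with $\psi_m(n_j)\to\beta_m$. By Weyl's theorem \cite{Weyl}, for any increasing sequence of integers $n_j$ and almost every $\vartheta\in\RR^m$, the sequence $(n_j\vartheta)$ is equidistributed in $(\RR/2\pi\ZZ)^m$. By Fubini's theorem, the following therefore holds almost surely:
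\begin{quote}
$(*)$ For every $m$ and all $\zeta_1,\ldots,\zeta_m$ of modulus $1$, there is a sequence of times $n\to\infty$ along which $\psi_m(n)\to\beta_m$ and $e^{\ii n\theta_k}\to\zeta_k$ for $k\leq m$.
\end{quote}
(This event is measurable, since it suffices to test a countable dense set of $\zeta$'s.) Taking all $\zeta_k=1$ shows that $\beta_0=\beta_m$ for every $m$. By Kolmogorov's zero--one law, this common value is almost surely a constant $\beta\in[0,\infty]$.

Now let $x,y\in\ell^2$, and set $d_k:=\big||x_k-1|-|y_k-1|\big|\leq|x_k-y_k|$. Minimizing in each plane separately gives $\dist(y,\TT_x)^2=\sum_kd_k^2$. The first $m$ coordinates of $R^nx-y$ always have squared norm at least $\sum_{k\leq m}d_k^2$, and this value is approached along the times in $(*)$ for suitable $\zeta_k$. By \eqref{e:iter}, the norm of the remaining coordinates differs from $\psi_m(n)$ by at most $\|(x_k)_{k>m}\|+\|(y_k)_{k>m}\|$. Letting $m\to\infty$, we conclude that, almost surely,
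\begin{equation}\label{e:beta}
\varliminf_{n\to\infty}\|R^nx-y\|^2=\dist(y,\TT_x)^2+\beta^2
\quad\text{for all $x$ and $y$ in $\ell^2$.}
\end{equation}

It remains to show that $\beta=\rho$. Both inequalities use the following notation. For an integer $n\geq0$, let $\lambda(n)$ be the number of $k$ with $na_k\geq k^2$. These $k$ form an initial segment, and
\begin{equation}\label{e:slow}
na_k<(\lambda(n)+1)^2\quad\text{for all $k>\lambda(n)$.}
\end{equation}
For $k\leq\lambda(n)$, the angle $n\theta_k$ is uniform on an interval of length at least $\delta k^2$. Modulo $2\pi$, its density with respect to the uniform probability is thus at most $1+2\pi/(\delta k^2)$. With $C_0:=\prod_{k\geq1}(1+2\pi/(\delta k^2))$, it follows that
\begin{equation}\label{e:dens}
\text{$(n\theta_1,\ldots,n\theta_j)$ has density at most $C_0$ on $(\RR/2\pi\ZZ)^j$ if $j\leq\lambda(n)$.}
\end{equation}
Finally, for $r>0$ set
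\begin{equation*}
V_K:=\omega_K\Big(\frac r{2\pi}\Big)^K
\quad\text{and}\quad
q_K:=\frac{V_K}{\tau_K}.
\end{equation*}
By \eqref{e:rho2},
\begin{equation}\label{e:q}
\varlimsup_{K\to\infty}q_K^{1/K}=r/\rho .
\end{equation}
In the next two sections, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, on $K$, or on the random angles.

\section{No suborbit comes closer than $\rho$.}\label{s:lower}

Let $0<r<\rho$ and $n\geq1$, and write $K=\lambda(n)$. We treat the first $K$ planes and the others separately.

If $U$ is uniform on $[0,2\pi]$, then Laplace's method gives $\EE e^{-s|1-e^{\ii U}|^2}\sim(4\pi s)^{-1/2}$ as $s\to\infty$. Taking $s=K/(2r^2)$ and using \eqref{e:dens}, Markov's inequality, and \eqref{e:omega}, we get
\begin{equation*}
\PP\Big(\sum_{k\leq K}|1-e^{\ii n\theta_k}|^2\leq r^2\Big)
\leq C_0e^{sr^2}\Big(\EE e^{-s|1-e^{\ii U}|^2}\Big)^K
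=C_0e^{o(K)}V_K .
\end{equation*}

If $t$ is uniform on $[1,1+\delta]$, then $s\mapsto\EE|1-e^{\ii st}|^2$ is continuous and positive for $s>0$. It is asymptotic to $s^2\EE t^2$ at $0$ and tends to $2$ at infinity, so it is at least $c\min\{1,s^2\}$. By \eqref{e:slow},
\begin{equation*}
\EE|1-e^{\ii n\theta_k}|^2\geq cn^2a_k^2/(K+1)^4\quad\text{for $k>K$.}
\end{equation*}
Since $e^{-X}\leq1-X/5$ for $0\leq X\leq4$, we obtain
\begin{equation*}
\PP(\psi_K(n)\leq r)\leq e^{r^2}\prod_{k>K}\EE e^{-|1-e^{\ii n\theta_k}|^2}
\leq C\exp\big(-cn^2\tau_K^2/(K+1)^4\big).
\end{equation*}
For fixed $K$, the sum of the right side over all $n\geq1$ is at most $C(K+1)^2/\tau_K$.

The two groups of planes are independent. Sorting the times $n$ by the value of $\lambda(n)$ yields
\begin{equation*}
\sum_{n\geq1}\PP(\|R^n0\|\leq r)\leq C\sum_{K\geq0}e^{o(K)}(K+1)^2q_K ,
\end{equation*}
which is finite by \eqref{e:q}. The Borel--Cantelli lemma gives $\beta\geq r$. Hence $\beta\geq\rho$.

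\section{A suborbit that comes as close as $\rho$.}\label{s:upper}

Now let $r>\rho$ and $\eps>0$. By \eqref{e:q}, the sequence $(q_K)$ is unbounded. So there are infinitely many $K$ with
\begin{equation}\label{e:record}
q_j\leq q_K\quad\text{for $0\leq j\leq K$.}
\end{equation}
Take such a $K$, as large as needed, and set
\begin{equation*}
J:=K-12\quad\text{and}\quad N:=\lfloor\eps/\tau_K\rfloor .
\end{equation*}
By \eqref{e:omega} and \eqref{e:record},
\begin{equation}\label{e:gain}
V_J\geq cK^6V_K\quad\text{and}\quad\tau_J\geq cK^6\tau_K .
\end{equation}
For $j\leq J$, we have $\tau_j^2\leq Ka_{j+1}^2+\tau_K^2$ and $\tau_K\leq\tau_j/2$. Hence
\begin{equation}\label{e:atau}
a_{j+1}\geq\tau_j/K\quad\text{for $0\leq j\leq J$.}
\end{equation}

\paragraph{The planes beyond $J$.}
Fix arbitrary admissible values of $\theta_k$ for $k>J$. Cut the circle into $\lceil2\pi/\eps\rceil$ equal arcs. This cuts the product of the twelve circles with $J<k\leq K$ into a number $b$ of boxes that does not depend on $K$. For at least $N/b$ of the times $n=0,\ldots,N$, the point $(n\theta_k)_{J<k\leq K}$ lies in one and the same box. Subtract the smallest of these times from all of them, and discard the differences below $N/(2b)$. At least $N/(3b)$ differences remain.

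The interval $[N/(2b),N]$ is covered by $CK$ intervals $[s,(1+1/K)s]$ with $s\geq N/(2b)$. Keeping only the differences in the most popular one, we obtain a set of integers $A$ with
\begin{equation}\label{e:A}
A\subset[s,(1+1/K)s],\qquad s\geq cN,\qquad \#A\geq cN/K.
\end{equation}
Moreover,
\begin{equation}\label{e:tail}
\psi_J(n)^2\leq12\eps^2+(2N\tau_K)^2\leq(4\eps)^2\quad\text{for all $n\in A$.}
\end{equation}

\paragraph{The first $J$ planes, with a random shift.}
We use a second-moment argument, in the spirit of the theory of random lattices \cite{Rog}. Let $\vartheta:=(\theta_1,\ldots,\theta_J)$, and let $u$ be uniform in $[0,2\pi)^J$ and independent of $\vartheta$. Let $B$ be the image in $(\RR/2\pi\ZZ)^J$ of the Euclidean ball of radius $r$ about $0$, and let $|B|$ be its normalized measure. The proportion of the ball outside the cube $[-\pi,\pi]^J$ is zero if $r\leq\pi$, and at most $2J(1-\pi^2/r^2)^{J/2}$ otherwise. Thus $|B|\geq V_J/2$. Consider
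\begin{equation*}
Z:=\#\{n\in A: n\vartheta+u\in B\},\quad\text{for which}\quad\EE Z=\#A\,|B|.
\end{equation*}

Let $n,n'\in A$, and set $h:=n'-n$ and $j:=\min\{J,\lambda(|h|)\}$. Modulo $2\pi$, the point $n\vartheta+u$ is uniform and independent of $\vartheta$. The projection of $B$ onto the first $j$ coordinates has measure at most $V_j$. So \eqref{e:dens} gives
\begin{equation*}
\PP(n\vartheta+u\in B,\ n'\vartheta+u\in B)=\int_B\PP(w+h\vartheta\in B)\,dw\leq C_0|B|V_j .
\end{equation*}
If $j<J$, then $|h|<K^3/\tau_j$ by \eqref{e:slow} and \eqref{e:atau}. Each such $j$ therefore arises from at most $CK^3/\tau_j$ values of $h$. Summing and using \eqref{e:record}, we find
\begin{align*}
\EE Z^2&\leq C_0\,\#A\,|B|\Big(\#A\,V_J+CK^3\sum_{j<J}q_j\Big)\\
&\leq C_0\,\#A\,|B|\big(\#A\,V_J+CK^4q_K\big).
\end{align*}
This is where setting aside twelve planes pays off: \eqref{e:gain} and \eqref{e:A} give $\#A\,V_J\geq cK^5q_K$. For large $K$, it follows that $\EE Z^2\leq4C_0(\EE Z)^2$. By the Cauchy--Schwarz inequality,
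\begin{equation*}
\PP(Z>0)\geq1/(4C_0).
\end{equation*}

\paragraph{Absorbing the shift into the angles.}
Set $\vartheta':=\vartheta+u/s$. By \eqref{e:gain}, \eqref{e:atau}, and \eqref{e:A}, we have $sa_J\geq cK^5$. The total variation distance between the laws of $\vartheta'$ and $\vartheta$ is therefore at most
\begin{equation*}
\sum_{k\leq J}\frac{2\pi}{s\delta a_k}\leq CK^{-4}.
\end{equation*}
On the other hand, for $n\in A$,
\begin{equation*}
|n\vartheta'-(n\vartheta+u)|=(n/s-1)|u|\leq2\pi/\sqrt K\leq\eps .
\end{equation*}
Thus $Z>0$ implies $\dist(n\vartheta',2\pi\ZZ^J)\leq r+\eps$ for some $n\in A$. The same event for $\vartheta$ then has probability at least $1/(5C_0)$.

This holds whatever the angles beyond $J$ are. In view of \eqref{e:tail},
\begin{equation*}
\PP\big(\|R^n0\|\leq r+5\eps\text{ for some }n\geq cN\big)\geq1/(5C_0).
\end{equation*}
Since $N$ can be arbitrarily large, $\varliminf_n\|R^n0\|\leq r+5\eps$ with positive probability. Hence $\beta\leq r+5\eps$, and so $\beta\leq\rho$. Together with \eqref{e:beta} and Section~\ref{s:lower}, this settles the typical case.

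\begin{theorem}\label{t:typical}
Let $(a_k)_{k\geq1}$ be positive, nonincreasing, and square-summable, and let $0<\delta\leq1$. Choose the angles $\theta_k$ independently and uniformly in $[a_k,(1+\delta)a_k]$. Then, almost surely,
\begin{equation*}
\varliminf_{n\to\infty}\|R^nx-y\|^2=\dist(y,\TT_x)^2+\rho^2
\quad\text{for all $x$ and $y$ in $\ell^2$.}
\end{equation*}
Consequently, the following hold almost surely. If $\rho=0$, every orbit is dense in its torus. If $0<\rho<\infty$, every orbit has a bounded suborbit but no convergent one. If $\rho=\infty$, every orbit tends to infinity in norm.
\end{theorem}

For $a_k=(k!)^{-\alpha}$ with $\alpha>0$, Stirling's formula gives $\tau_K^{1/K}\sim(e/K)^\alpha$. So $\rho$ equals $0$, $\sqrt{2\pi}$, or $\infty$ according as $\alpha>1/2$, $\alpha=1/2$, or $\alpha<1/2$.

\section{From $\ZZ^N$ to the densest lattices.}\label{s:lattices}

To show that $\kappa$ is optimal, we must turn dense lattices into angles. Sloane, Vaishampayan, and Costa \cite{SVC} showed that projections of $\ZZ^{d+1}$ approximate any given lattice in $\RR^d$ up to scale, and they used this to find long tubes that avoid the integer points. Their scale tends to $0$ while $d$ stays fixed. Our circles all have radius $1$, so we need a scale that is \emph{independent of $d$}. We obtain it by allowing a small proportion of extra dimensions.

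We use the following three results. The dual of a lattice $\Gamma$ is denoted by $\Gamma^*$.
\begin{itemize}
\item[(F1)] (Klartag and Lehec \cite{KlL}, building on work of Guan.) There is an absolute constant $L$ such that the covariance matrix $\Sigma$ of the uniform distribution on any convex body $\mathcal V\subset\RR^k$ satisfies $\det\Sigma\leq L^{2k}\operatorname{vol}(\mathcal V)^2$.
\item[(F2)] (Adamczak, Litvak, Pajor, and Tomczak-Jaegermann \cite{ALPT}.) There is an absolute constant $C_1$ with the following property. Suppose that a matrix has at most $2d$ columns, which are independent copies of a centered log-concave random vector in $\RR^d$ with covariance at most $\sigma^2\Id$. Then its operator norm is at most $C_1\sigma\sqrt d$ with probability tending to $1$ as $d\to\infty$, uniformly in the distribution.
\item[(F3)] (Banaszczyk \cite{Ban}.) If a lattice $\Gamma$ has rank $m$ and covering radius $\mu$, then $\Gamma^*$ has minimum at most $m/\mu$.
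\end{itemize}

\paragraph{Choosing the dimension.}
Fix $\kappa_1$ with $1/2\leq\kappa_1<\kappa$. The sequence $\Delta_d(2/\kappa_1)^d$ is unbounded, so there are infinitely many $d$ with
\begin{equation*}
\Delta_d\geq(\kappa_1/2)^k\Delta_{d-k}\quad\text{for $0\leq k\leq d$.}
\end{equation*}
For such a $d$, let $\Lambda\subset\RR^d$ be a densest lattice with minimum $1$. Then
\begin{equation*}
\omega_d2^{-d}\leq\det\Lambda=\omega_d2^{-d}/\Delta_d\leq\omega_d\kappa_1^{-d}.
\end{equation*}
Suppose that the orthogonal projection $P_E\Lambda$ onto a subspace $E$ of dimension $k\geq1$ is a lattice. Then $\Lambda\cap E^\perp$ has rank $d-k$. By \eqref{e:pack}, \eqref{e:omega}, and the inequality $d!/(d-k)!\geq(d/e)^k$,
\begin{equation}\label{e:quot}
\det P_E\Lambda=\frac{\det\Lambda}{\det(\Lambda\cap E^\perp)}
\leq\frac{\omega_d}{\kappa_1^k\,\omega_{d-k}}\leq D^k,
\quad\text{where }D:=\frac9{\sqrt d}.
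\end{equation}
Taking for $E$ the line through a shortest nonzero dual vector shows that
\begin{equation}\label{e:dual}
\text{$\Lambda^*$ has minimum at least $1/D$.}
\end{equation}

\paragraph{A cell that is thin in every direction.}
Here we adapt the idea that extremal Voronoi cells are isotropic, which appears in \cite{ZF} and \cite{RSD}. For a positive semidefinite matrix $Q$, set
\begin{equation*}
F(Q):=\int_{\RR^d/\Lambda}\inf_{g\in\Lambda}\scal{Q(x-g)}{x-g}\,dx,
\end{equation*}
where $dx$ has total mass $1$. The function $F$ is positively homogeneous, and it is upper semicontinuous by Fatou's lemma. Near a positive definite $Q$, only finitely many $g$ compete in the infimum, and the minimizer at $Q$ is unique for almost every $x$. So $F$ is differentiable at such a $Q$. Its gradient is the covariance matrix $\Sigma_Q$ of the Voronoi cell of $\Lambda$ for the norm $|Q^{1/2}x|$, and $F(Q)=\tr(Q\Sigma_Q)$.

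Let $Q$ maximize $F$ among positive semidefinite matrices of trace $1$, and let $E$ be its range. We claim that $Q^{1/2}\Lambda$ is discrete. If not, its closure contains a line $\RR v\subset E$. Then $Q^{1/2}P_{v^\perp}Q^{1/2}$ has the same positive value of $F$ and smaller trace, and rescaling it contradicts maximality.

Hence $P_E\Lambda$ is a lattice. On matrices with range in $E$, the function $F$ agrees with the analogous function for $P_E\Lambda$, and $Q$ is positive definite on $E$. By Lagrange multipliers, the corresponding Voronoi cell of $P_E\Lambda$ has covariance $F(Q)\Id_E$. Its volume is $\det P_E\Lambda$, so (F1) and \eqref{e:quot} give $F(Q)\leq L^2D^2$.

By homogeneity, $F(Q)\leq L^2D^2\tr Q$ for every positive semidefinite $Q$. Therefore
\begin{equation*}
Q\mapsto F(Q)-2L^2D^2\tr Q+\log\det Q
\end{equation*}
attains its maximum at a positive definite matrix, where $\Sigma_Q+Q^{-1}=2L^2D^2\Id$. The Voronoi cell $\mathcal V$ for this matrix is a symmetric convex fundamental domain of $\Lambda$, and
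\begin{equation}\label{e:cell}
\text{the covariance of $\mathcal V$ is at most $2L^2D^2\Id$.}
\end{equation}

\paragraph{Random rounding.}
Fix $0<\eps<1/20$, and set $\eta:=\eps^2/14$ and $\sigma:=D/\eta^2$. For almost every $z\in\RR^d$, there is a unique $\nu(z)\in\Lambda$ with $z-\nu(z)\in\mathcal V$. By a \emph{rounding} of $x\in\RR^d$ we mean the random lattice point
\begin{equation*}
g:=\nu(x+u+y),
\end{equation*}
where $u$ is uniform in $\mathcal V$ and $y$ is an independent centered Gaussian vector with covariance $\sigma^2\Id$. We claim that every subgroup $H\subset\Lambda$ of finite index satisfies
\begin{equation}\label{e:anti}
\PP(g\in H)^2\leq\frac1{[\Lambda:H]}+\frac{\eps^2}2 .
\end{equation}

Let $g':=\nu(x+u+y')$, with the same $u$ and an independent copy $y'$ of $y$. Let $G:=H^*/\Lambda^*$, a group of order $[\Lambda:H]$. By the Cauchy--Schwarz inequality in $u$ and the orthogonality of characters,
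\begin{equation}\label{e:char}
\PP(g\in H)^2\leq\PP(g-g'\in H)=\frac1{\#G}\sum_{\chi\in G}\EE e^{2\pi\ii\scal{\chi}{g-g'}} .
\end{equation}
The function $z\mapsto e^{2\pi\ii\scal{\chi}{\nu(z)-z}}$ is $\Lambda$-periodic and has modulus $1$. So there is an $L^2$ expansion
\begin{equation*}
e^{2\pi\ii\scal{\chi}{\nu(z)}}=\sum_{\zeta\in\chi+\Lambda^*}c_\zeta e^{2\pi\ii\scal{\zeta}{z}},
\quad\text{with}\quad\sum_\zeta|c_\zeta|^2=1 .
\end{equation*}
Write $\|\chi\|:=\dist(\chi,\Lambda^*)$. Averaging over $y$ and $y'$, and then applying Parseval's identity in $u$, gives
\begin{equation*}
\EE e^{2\pi\ii\scal{\chi}{g-g'}}=\sum_\zeta|c_\zeta|^2e^{-4\pi^2\sigma^2|\zeta|^2}\leq e^{-4\pi^2\sigma^2\|\chi\|^2}.
\end{equation*}
Outside the set $S:=\{\chi\in G:\|\chi\|\leq\eta/D\}$, this is at most $\eta$.

If $S$ has a nonzero element, then some multiple $\chi'$ of that element is represented by a vector of length $t\in(2\eta/D,3\eta/D]$. By \eqref{e:dual}, we have $\|j\chi'\|=jt$ for all integers $0\leq j\leq1/(6\eta)$. The corresponding translates $S+j\chi'$ are disjoint, so $\#S\leq6\eta\,\#G$. In either case, the right side of \eqref{e:char} is at most $1/\#G+7\eta$. This proves \eqref{e:anti}.

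\paragraph{Rounding an orthogonal basis.}
Set $m:=\lceil16\eps d\rceil$ and $N:=d+m$, and let $b>0$. Let $x_1,\ldots,x_d$ be $b$ times the standard basis vectors of $\RR^d$, and let $x_{d+1}=\cdots=x_N=0$. Take independent roundings $g_1,\ldots,g_N$ of these points, and let $M$ be the matrix with these columns. Then
\begin{equation*}
g_j-x_j=u_j+y_j-v_j,
\end{equation*}
where $v_j$ is uniform in $\mathcal V$, because $x_j+u_j+y_j$ is uniform modulo $\Lambda$. Apply (F2) separately to the $u_j$, the $y_j$, and the $v_j$. By \eqref{e:cell} and $D\sqrt d=9$, the operator norm of $M-(b\Id\ \ 0)$ is, with probability tending to $1$, at most a constant $C_\eps$ that depends only on $\eps$.

Fix any $b\geq C_\eps/\eps$. On this event, the singular values of $M$, and those of its first $d$ columns, lie in $[(1-\eps)b,(1+\eps)b]$. In particular, $g_1,\ldots,g_d$ generate a subgroup of $\Lambda$ of finite index
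\begin{equation*}
I\leq(2b)^d/\det\Lambda\leq(4b)^d/\omega_d\leq d^d
\end{equation*}
when $d$ is large.

We next show that the $N$ columns generate $\Lambda$. We argue one prime at a time, as is done for random integer matrices \cite{NP}. For a prime $p$, let $c_j(p)$ be the codimension of the span of $g_1,\ldots,g_j$ in the vector space $\Lambda/p\Lambda$. By \eqref{e:anti}, for large $d$ and given the earlier columns, a new column lowers the codimension with probability
\begin{equation*}
\text{at least $1-\eps$ if it is at least $\eps d$,}
\qquad
\text{at least $1/4$ if it is positive.}
\end{equation*}
Comparison with a binomial variable and Chernoff's bound give
\begin{equation*}
\PP\big(c_d(p)>2\eps d\big)\leq e^{-\eps d/3}.
\end{equation*}
We sum this over the primes $p\leq d^{1/\eps}$. For larger primes, $I\leq d^d$ forces $c_d(p)\leq\eps d$, since $p^{c_d(p)}$ divides $I$. So, with probability tending to $1$, we have $I\leq d^d$ and $c_d(p)\leq2\eps d\leq m/8$ for all $p$.

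Condition on such $g_1,\ldots,g_d$. Only the primes dividing $I$ have $c_d(p)>0$, and there are at most $d\log_2d$ of them. For each one, Chernoff's bound gives $\PP(c_N(p)>0)\leq e^{-m/32}$. Thus, with probability tending to $1$, the columns generate a subgroup whose index is finite and divisible by no prime. We have proved the following.

\begin{theorem}\label{t:frame}
Let $1/2\leq\kappa_1<\kappa$ and $0<\eps<1/20$. For every sufficiently large $b$, there are infinitely many $d$ with the following property, where $N=d+\lceil16\eps d\rceil$. There exist a lattice $\Lambda\subset\RR^d$ with minimum $1$ and $\det\Lambda\leq\omega_d\kappa_1^{-d}$, and a $d\times N$ matrix $M$ with $M\ZZ^N=\Lambda$ whose $d$ singular values lie in $[(1-\eps)b,(1+\eps)b]$.
\end{theorem}

\section{Angles that keep the orbit away.}\label{s:sharp}

Fix $1/2<\kappa_0<\kappa_1<\kappa$. We first show that, for every sufficiently small $r>0$, there are infinitely many $N$ and unit vectors $w\in\RR^N$ with
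\begin{equation}\label{e:line}
\dist(tw,\ZZ^N)\geq r\quad\text{whenever}\quad r\leq t\leq T_N:=\frac{\kappa_0^N}{\omega_Nr^N}.
\end{equation}
We choose $\eps$ first, depending only on $\kappa_0$ and $\kappa_1$, as specified below. Next we take any $r\leq1/12$ so small that Theorem~\ref{t:frame} applies with $b:=1/((1+\eps)r)$. Finally, we let $d\to\infty$ through the dimensions in that theorem, and write $m:=N-d$.

\paragraph{A subspace.}
Let $W:=\ker M$ and $\Gamma:=W\cap\ZZ^N$. Since $M\ZZ^N$ has rank $d$, the lattice $\Gamma$ has rank $m=\dim W$. If $z\in\ZZ^N\setminus\Gamma$, then $1\leq|Mz|\leq(1+\eps)b\dist(z,W)$. Hence
\begin{equation}\label{e:offW}
\dist(z,W)\geq r\quad\text{for all $z\in\ZZ^N\setminus\Gamma$.}
\end{equation}
The projection of $\ZZ^N$ onto $W^\perp$ has determinant $1/\det\Gamma$, and $M$ maps it onto $\Lambda$. So $\det\Gamma\det\Lambda$ is the product of the singular values of $M$, and for large $d$,
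\begin{equation}\label{e:detG}
\Big(\frac{1-\eps}{1+\eps}\cdot\frac{\kappa_1}r\Big)^d\frac1{\omega_d}\leq\det\Gamma\leq d^d .
\end{equation}

\paragraph{A line in the subspace.}
For $t\geq1$, we have
\begin{equation}\label{e:count}
\#\{z\in\Gamma:|z|\leq t\}\leq\frac{\omega_m(2t)^m}{\det\Gamma}+(2m+1)(3t)^{m-1}.
\end{equation}
Indeed, if $t$ is at least the covering radius of $\Gamma$, then the Voronoi cells of these points lie in the ball of radius $2t$ in $W$. Otherwise, (F3) places the points on at most $2m+1$ parallel hyperplanes of $W$. Each hyperplane contains at most $(3t)^{m-1}$ of them, because they are at least $1$ apart.

Let $w$ be a uniformly random unit vector in $W$. For $0\neq z\in\Gamma$, the directions with $\dist(z,\RR w)<r$ form a double cone. Its intersection with the unit ball lies in a cylinder of radius $r/|z|$ and height $2$. Since $\omega_m\geq2\omega_{m-1}/m$, we get
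\begin{equation*}
\PP\big(\dist(z,\RR w)<r\big)\leq m(r/|z|)^{m-1}.
\end{equation*}
Set $T:=\det\Gamma/(\omega_m(8r)^m)$. Sum the last bound over $0<|z|\leq T$, using the shells $t/2<|z|\leq t$ for the powers of two $1\leq t<2T$. By \eqref{e:count}, the sum is at most
\begin{equation*}
\frac{2m}{r}\,2^{-m}+m(2m+1)(6r)^{m-1}\log_2(4T).
\end{equation*}
This tends to $0$, since $6r\leq1/2$ and $\log T=O(d\log d)$. So some line $\RR w\subset W$ stays at distance at least $r$ from all these points. Together with \eqref{e:offW}, this gives $\dist(tw,\ZZ^N)\geq r$ for $r\leq t\leq T-1$.

It remains to compare $T$ with $T_N$. The unit ball of $\RR^d\times\RR^m$ contains the product of the balls of radii $\sqrt{d/N}$ and $\sqrt{m/N}$. This and \eqref{e:detG} yield
\begin{equation*}
(T\omega_Nr^N)^{1/N}\geq
\Big(\frac{1-\eps}{1+\eps}\,\kappa_1\sqrt{\frac dN}\Big)^{d/N}\Big(\frac18\sqrt{\frac mN}\Big)^{m/N}.
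\end{equation*}
The right side does not involve $r$. Its limit as $d\to\infty$ tends to $\kappa_1$ as $\eps\to0$, and we choose $\eps$ so that this limit exceeds $\kappa_0$. Then $T-1\geq T_N$ for large $d$, and \eqref{e:line} follows.

\paragraph{From lines to angles.}
Take dimensions $N_1<N_2<\cdots$ and unit vectors $w_j\in\RR^{N_j}$ as in \eqref{e:line}, with $T_{N_j}\geq2$. Set $K_j:=N_1+\cdots+N_j$. We let the dimensions grow so fast that $K_{j-1}\log K_j=o(K_j)$. Define
\begin{equation*}
s_1:=r\quad\text{and}\quad s_{j+1}:=rs_j/T_{N_j},
\end{equation*}
and list the coordinates of $2\pi s_1w_1,2\pi s_2w_2,\ldots$ as our angles. We may replace them by their absolute values, delete the zeros, and sort them into nonincreasing order. This does not change $\|R^n0\|$ and does not increase any $\tau_K$.

The intervals $[r/s_j,T_{N_j}/s_j]=[r/s_j,r/s_{j+1}]$ cover $[1,\infty)$. So for each $n\geq1$ there is a $j$ with $\dist(ns_jw_j,\ZZ^{N_j})\geq r$. Let $t_k\in[0,1/2]$ be the distances from the coordinates of $ns_jw_j$ to $\ZZ$. Either some $t_k\geq r$, or concavity gives $\sin(\pi t_k)\geq(t_k/r)\sin(\pi r)$ for all $k$. In both cases,
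\begin{equation*}
\|R^n0\|^2\geq4\sum_k\sin^2(\pi t_k)\geq4\sin^2(\pi r).
\end{equation*}
On the other hand, $\tau_{K_j}\leq4\pi s_{j+1}\leq4\pi/T_{N_j}$. By \eqref{e:rho2} and the growth of the dimensions,
\begin{equation*}
\rho\leq\lim_{j\to\infty}2\pi\Big(\frac{4\pi\,\omega_{N_j}r^{N_j}}{\kappa_0^{N_j}\omega_{K_j}}\Big)^{1/K_j}=\frac{2\pi r}{\kappa_0}.
\end{equation*}
Theorem~\ref{t:all} shows that $\rho>0$, and therefore
\begin{equation*}
\frac1\rho\inf_{n\geq1}\|R^n0\|\geq\kappa_0\,\frac{\sin(\pi r)}{\pi r}.
\end{equation*}
Since $\kappa_0<\kappa$ was arbitrary and $r$ can be as small as we like, we arrive at the following result.

\begin{theorem}\label{t:sharp}
For every $\kappa'<\kappa$, there is a nonincreasing square-summable sequence of positive angles with $0<\rho<\infty$ and
\begin{equation*}
\|R^n0\|\geq\kappa'\rho\quad\text{for all $n\geq1$.}
\end{equation*}
Thus $\kappa$ is the best constant in Theorem~\ref{t:all}. In particular,
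\begin{equation*}
\varliminf_{n\to\infty}\|R^n0\|\leq\rho\ \text{ for all angles}
\quad\Leftrightarrow\quad
\Delta_d=2^{-d+o(d)}.
\end{equation*}
\end{theorem}

\section{Optimization and the Peaceman--Rachford algorithm.}\label{s:PR}

Following \cite[Section~7]{BGMS}, consider the disjoint closed affine subspaces
\begin{align*}
\mathbf U&:=\{z\in\ell^2:z_k\in\RR\text{ for all }k\},\\
\mathbf V&:=\{z\in\ell^2:z_k\in1+\RR e^{\ii\theta_k/2}\text{ for all }k\}.
\end{align*}
Reflection in $\mathbf U$ followed by reflection in $\mathbf V$ is exactly $R$. So $R$ is the Peaceman--Rachford operator of this infeasible problem, and $(\Id+R)/2$ is its Douglas--Rachford operator.

The Douglas--Rachford iterates always signal infeasibility by tending to infinity in norm \cite{BBR}. Our results say when the Peaceman--Rachford iterates do. If $\rho<\infty$, they never do, by Theorem~\ref{t:all}, and no bounded relative perturbation of the angles can change this. If $\rho=\infty$, then the random perturbation in Theorem~\ref{t:typical} almost surely makes them tend to infinity from every starting point.

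The monotone operator $\mathbf M$ computed in \cite{BGMS} supplies an example with no divisibility to appeal to. In the $k$th plane, for $k\geq3$, the equation $\dot x\in-\mathbf Mx$ reads
\begin{equation*}
\dot x_k=\ii\tan(\pi/k!)\,(x_k-1).
\end{equation*}
On these planes, its time-one map has the form \eqref{e:R} with angles $\tan(\pi/k!)$, for which $\rho=0$. The first two coordinates do not move. By Theorem~\ref{t:all}, every trajectory returns arbitrarily close to its starting point at arbitrarily large times, although every trajectory is unbounded.

\section{Epilogue.}\label{s:epi}

Arithmetic still matters for exceptional angles, so ``almost surely'' cannot be removed from Theorem~\ref{t:typical}. For Edelstein's exact angles, each coordinate of an orbit takes only finitely many values, and the orbit is not dense in its torus. For $\theta_k=2\pi/2^k$, we have $\rho=\infty$, yet $(R^{2^j}0)_{j\geq1}$ is bounded.

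We have not decided whether a single sequence with $0<\rho<\infty$ attains the constant $\kappa$, nor whether the unperturbed angles $1/\sqrt{k!}$ give the typical value $\sqrt{2\pi}$. The numerical value of $\kappa$ is also unknown. By Theorem~\ref{t:sharp}, finding the best constant for Edelstein's isometry is the same problem as finding the exponential rate of the densest lattice packings.

\end{document}
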